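# Exact Exponents for Correcting Missing Data in Information Cascades Without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some participants of an information cascade are recorded, the cascade breaks into fragments. We determine how well this damage can be corrected without a model of the cascade's shape. We observe $N$ cascades drawn independently from an arbitrary distribution, each node being kept independently with a known probability $\sigma\in(0,1)$. The task is to estimate the fraction of complete cascades that have a given property.

We find the exponent of the minimax mean squared error for every nonconstant monotone property, on every class of cascades closed under node deletion. If the minimal cascades with the property have bounded size, the error is $N^{-\alpha+o(1)}$, where $\alpha=\min\{1,\sigma^\kappa/(1-\sigma^\kappa)\}$ and $\kappa$ is an integer that we identify combinatorially. Otherwise the error is $1/4$ for every $N$. For trees with one recognizable root, the formula holds with $\kappa=1$ for nontrivial thresholds on size and on the number of non-leaves, and with $\kappa=d-1$ for depth at least $d\ge2$. Width at least $w\ge3$ cannot be estimated at all. The main tool is an identity: the probability that a $q$-random set contains no member of a family of sets of size at most $k$ is a power series in $1-q^k$ with nonnegative coefficients.

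## 1 Introduction

A message that passes from person to person leaves a graph behind, called a cascade. Suppose Ann posts a link, Ben reposts it from Ann, and Cora reposts it from Ben. If Ben's post is absent from our data, we see two unrelated posts in place of a chain. A sampled stream of posts does this to every cascade in it.

Sadikov, Medina, Leskovec and Garcia-Molina [15] posed the problem of recovering the size, depth, width and participation (number of non-leaves) of a cascade from such a sample. They fit a model based on balanced trees, and report good estimates even when nine nodes in ten are missing. They also report that the fit fails for the width of retweet trees, and they ask for richer models. This leaves open how much of a correction comes from the data and how much from the model.

**Why estimate without a model?** Many questions about diffusion concern a population of cascades, for example the fraction of stories that travel at least three steps. The answers are used to choose between models of diffusion, so they should not presuppose one. We therefore place no bound on the size, degree or imbalance of the cascades, and ask for the best worst-case error from $N$ independently sampled cascades with a known sample ratio $\sigma$.

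For monotone properties on classes closed under node deletion, we show that either estimation is impossible or one integer $\kappa$ determines the exponent of the error. Missing data cost only a constant factor when $\sigma^\kappa>1/2$, and they reduce the exponent when $\sigma^\kappa<1/2$. We also treat the four statistics above on trees with one recognizable root. At $\sigma=0.1$, the best mean squared error is $N^{-1/9+o(1)}$ for a size or participation threshold and $N^{-1/99+o(1)}$ for depth at least three. For width at least three it does not decrease with $N$.

**Related work on missing data.** The effects of Twitter's sampling are measured in [16]. Chierichetti, Kleinberg and Liben-Nowell [1] estimate the size of a tree when each sampled node reveals its whole path to the root. Under our sampling scheme, Frank [6] and Klusowski and Wu [8, 9] estimate component counts and motif counts. The minimax rates in [8, 9] involve a bound on the degree.

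The closest results concern lossy population recovery [4, 10]. Its core is to estimate $\Pr(K=0)$ from binomially thinned copies of a count $K$. Polyanskiy, Suresh and Wu [11] found the exponent $\min\{1,\sigma/(1-\sigma)\}$, and De, O'Donnell and Servedio [2] obtained related sharp bounds independently. In our language this is the single property "the cascade is nonempty." Polyanskiy and Wu [12] reduce general problems of this kind to an infinite convex program, which must then be solved case by case.

We take from this literature the use of analytic continuation, and we quote the lower bound of [11]. For a count, the functions to be continued are $(1-q)^K$, which are visibly bounded on a disc. For a graph property they are reliability polynomials of arbitrary hypergraphs, and our main work is to find where these are bounded. To our knowledge, Theorems 1–4 are new.

**Outline.** Section 2 states the results. Section 3 bounds the relevant polynomials in the complex plane. Section 4 derives estimators and matching lower bounds. Section 5 treats trees with one root. The Appendix proves a combinatorial decomposition used in Section 3.

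## 2 Problem Statement

A *cascade* $\mathcal C$ is a finite directed graph whose nodes may carry marks. We write $\mathcal C[X]$ for the subgraph induced by a node set $X$. A *$q$-random* set contains each node independently with probability $q$. The *sample* $\mathcal C'$ is $\mathcal C[X]$ for a $\sigma$-random $X$, seen up to isomorphism. The sample ratio $\sigma\in(0,1)$ is known.

A class of cascades is *closed* if it contains all induced subgraphs of its members. Two examples are all directed acyclic graphs and all forests. These correspond to the network cascades and influence cascades of [15] when any number of roots is allowed.

A *property* is an isomorphism-invariant function $f$ from the class to $\{0,1\}$. Cascades $\mathcal C_1,\dots,\mathcal C_N$ are drawn independently from an unknown, finitely supported distribution $\pi$ on the class. We see their $N$ independent samples, some of which may be empty. The minimax error is
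$$R_N(f)=\inf_{\hat f}\ \sup_\pi\ E\big(\hat f(\mathcal C_1',\dots,\mathcal C_N')-\pi(f=1)\big)^2 .$$
Always answering $1/2$ gives $R_N(f)\le 1/4$. Let
$$\alpha(\theta)=\min\Big\{1,\frac{\theta}{1-\theta}\Big\},\qquad \alpha(1)=1 .$$
We say that $f$ has the *$\theta$-rate* if $R_N(f)=N^{-\alpha(\theta)+o(1)}$ and, when $\theta>1/2$, also $R_N(f)=\Theta(1/N)$. Here $f$ and $\sigma$ are fixed as $N\to\infty$.

**The index of a property.** A property on a closed class is *monotone* if $f(\mathcal C[X])\le f(\mathcal C)$ always. A *witness* is a cascade that has the property while none of its proper induced subgraphs does.

For $k\ge1$, a *$(k,m)$-bouquet* in $\mathcal C$ consists of disjoint node sets $B,A_1,\dots,A_m$ with $|A_i|=k$, such that for all $X\subseteq A_1\cup\dots\cup A_m$,
$$f(\mathcal C[B\cup X])=1\iff X\supseteq A_i\text{ for some }i .$$
We call $B$ the *base* and the $A_i$ the *petals*. In Boolean terms, a bouquet is a restriction of $f$ to a tribes function. Moving one node of each petal into the base reduces $k$ by one, provided $k\ge2$.

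Suppose all witnesses have at most $s$ nodes. The *index* $\kappa(f)$ is the largest $k$ such that the class contains $(k,m)$-bouquets for every $m$, or $0$ if there is no such $k$. A witness inside $B\cup A_1$ must contain $A_1$, so $\kappa(f)\le s$.

**Theorem 1** *Let $f$ be a nonconstant monotone property on a closed class.*

*(a) If its witnesses have bounded size, then $f$ has the $\sigma^{\kappa(f)}$-rate.*

*(b) Otherwise $R_N(f)=1/4$ for every $N$.*

The index is often easy to compute. Here are two cases on unmarked forests or acyclic graphs.

- If all witnesses are connected and the largest has $s$ nodes, its disjoint copies form bouquets, so $\kappa=s$. Thus containing a directed path with $d$ edges has index $d+1$, and having a node of out-degree at least $b$ has index $b+1$.
- Containing at least $t$ induced copies of a connected $\ell$-node cascade has index $\ell$ for every $t\ge1$. For a bouquet, take disjoint copies and put $t-1$ of them in the base. Conversely, in an $(\ell+1,t)$-bouquet each petal would have a proper subset that creates a new copy together with the base. These $t$ subsets would produce the property without a full petal.

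**Trees with one root.** Rooted trees do not form a closed class. We assume that the root is marked, so that it is recognized when sampled. The *depth* is the largest distance from the root, and the *width* is the largest number of nodes at one distance.

**Theorem 2** *On the class of all finite trees with a marked root, the following hold.*

| Property | Minimax error |
|---|---|
| at least $n$ nodes, or equivalently $n-1$ edges ($n\ge2$) | $\sigma$-rate |
| participation at least $j$ ($j\ge1$) | $\sigma$-rate |
| depth at least $d$ ($d\ge2$) | $\sigma^{d-1}$-rate |
| width at least $w$ ($w\ge3$) | $1/4$ for every $N$ |

*For depth at least $d$, the least $N$ with $R_N\le10^{-4}$ is $\exp(\Theta(\sigma^{-(d-1)}))$ as $\sigma^{d-1}\to0$.*

**Methodology.** For any property $f$ on a closed class, the *sampling curve* of a cascade with node set $V$ is the polynomial
$$F_{\mathcal C}(q)=\sum_{X\subseteq V}f(\mathcal C[X])\,q^{|X|}(1-q)^{|V\setminus X|}.$$
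We want the population average of $F_{\mathcal C}(1)=f(\mathcal C)$. Sampling twice multiplies the sample ratios, so
$$E\,F_{\mathcal C'}(q)=F_{\mathcal C}(\sigma q).\tag{1}$$
Sadikov et al. use this fact to trace curves on $(0,\sigma]$, and then extend them to $1$ by fitting their model. Since (1) is a polynomial identity, it also holds for complex $q$. We extend the curves by analytic continuation, which is stable where they are bounded uniformly in $\mathcal C$.

## 3 Sampling Curves

For $k\ge1$, let
$$\Lambda_k=\{(1-\zeta)^{1/k}:|\zeta|<1\},$$
with the principal root. This is the lobe of $\{q:|1-q^k|<1\}$ that contains $(0,1]$. On it $|q|\le2$.

For a family $H$ of subsets of a finite set, let $Z_H(q)$ be the probability that a $q$-random set contains no member of $H$. If $H$ consists of $j$ disjoint $k$-sets, then $Z_H(q)=(1-q^k)^j$. We first show that every family behaves like a mixture of these, however its members overlap.

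**Theorem 3** *If every member of $H$ has at most $k$ elements, there are $p_0,p_1,\dots\ge0$ with $\sum_jp_j\le1$ such that*
$$Z_H(q)=\sum_{j\ge0}p_j(1-q^k)^j\qquad(q\in\Lambda_k).$$
*In particular, with $x(q)=(1-|1-q^k|)^{1/k}\in(0,1]$,*
$$|Z_H(q)|\le Z_H(x(q))\le1 .\tag{2}$$

**Proof:** Let $X$ be $q$-random. By Russo's formula [14], $-Z_H'(q)$ is the sum over elements $v$ of the probability that $X\cup\{v\}$ contains a member of $H$ and $X\setminus\{v\}$ does not.

Order $H$, and split this event according to the first member $A\ni v$ with $A\setminus\{v\}\subseteq X$. That inclusion has probability $q^{|A|-1}$. Given it, the remaining requirement is that $X\setminus A$ contain no set $A'\setminus A$, where $A'$ ranges over the members that avoid $v$ and the earlier members that contain $v$. Call the family of these differences $H_{v,A}$. Its members again have at most $k$ elements, and
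$$-Z_H'(q)=\sum_{A\in H}\sum_{v\in A}q^{|A|-1}Z_{H_{v,A}}(q).$$

Put $G_H(\zeta)=Z_H((1-\zeta)^{1/k})$, which is analytic for $|\zeta|<1$. The chain rule gives
$$G_H'(\zeta)=\frac1k\sum_{A\in H}\sum_{v\in A}(1-\zeta)^{-(k-|A|)/k}\,G_{H_{v,A}}(\zeta).\tag{3}$$
Each power of $1-\zeta$ here has nonnegative Taylor coefficients, because $|A|\le k$.

We now induct on the order of the coefficient, for all families at once. The constant coefficient is $Z_H(1)\ge0$. If the coefficients of order at most $j$ are nonnegative for all families, then (3) shows the same for order $j+1$. Finally, letting $\zeta\uparrow1$ gives $\sum_jp_j=Z_H(0)\le1$. ■

Theorem 3 bounds the curves on $\Lambda_s$, where $s$ is the largest witness size. We need a bound on $\Lambda_\kappa$, and $\kappa$ may be much smaller than $s$.

Consider a monotone function from the subsets of a finite set $V$ to $\{0,1\}$. Call a set *positive* or *negative* according to its value, and define witnesses and bouquets as before. The function is *$(s,k,m)$-tame* if its witnesses have at most $s$ elements and it has no $(k+1,m)$-bouquet. A *cell* is a nonempty collection of the form
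$$[S,\mathcal Z]=\{X\subseteq V: S\subseteq X,\ \text{and no member of }\mathcal Z\text{ is contained in }X\},$$
where all members of $\mathcal Z$ have at most $k$ elements. Let $\nu(\mathcal Z)$ be the largest number of pairwise disjoint members of $\mathcal Z$.

**Lemma 1** *For all positive integers $s,k,m,L$ there is a constant $c$ such that the negative sets of every $(s,k,m)$-tame function can be partitioned into cells $[S,\mathcal Z]$ with $|S|\le\nu(\mathcal Z)/L+c$.*

The proof is in the Appendix. The lemma says that each node a cell requires is offset by many disjoint sets that it forbids.

**Theorem 4** *Let $f$ be monotone on a closed class, with witnesses of bounded size, and let $k\ge\max\{1,\kappa(f)\}$. Then the curves $F_{\mathcal C}$ are bounded on each compact subset of $\Lambda_k$, uniformly in $\mathcal C$.*

**Proof:** There are $s$ and $m$ such that every function $X\mapsto f(\mathcal C[X])$ is $(s,k,m)$-tame. Choose $y\in(0,1/2]$ with $x(q)\ge2y$ on the compact set. Choose $L$ with $(2/y)(1-y^k)^L\le1$, and apply Lemma 1.

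A $q$-random set lies in the cell $[S,\mathcal Z]$ with probability $q^{|S|}Z_H(q)$, where $H=\{P\setminus S:P\in\mathcal Z\}$. Since the cell is nonempty, $H$ has $\nu=\nu(\mathcal Z)$ disjoint nonempty members. Hence $Z_H(y)\le(1-y^k)^\nu$.

The union of two independent $y$-random sets is $(2y-y^2)$-random, and $Z_H$ is nonincreasing on $[0,1]$. Hence $Z_H(2y)\le Z_H(y)^2$. By (2),
$$|q^{|S|}Z_H(q)|\le2^{|S|}Z_H(y)^2\le(2/y)^{|S|}(1-y^k)^\nu\cdot y^{|S|}Z_H(y)\le(2/y)^c\,y^{|S|}Z_H(y).$$
The numbers $y^{|S|}Z_H(y)$ are probabilities of disjoint events. Summing over the cells gives $|1-F_{\mathcal C}(q)|\le(2/y)^c$. ■

## 4 Estimation

### 4.1 Upper Bounds

**Lemma 2** *Let $h$ be any property on a closed class, let $k\ge1$, and let $\theta=\sigma^k$. Suppose the curves of $h$ are uniformly bounded on each compact subset of $\Lambda_k$. Then $R_N(h)\le N^{-\alpha(\theta)+o(1)}$, and $R_N(h)=O(1/N)$ if $\theta>1/2$.*

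*If the curves are bounded by $2$ on all of $\Lambda_k$ and $\theta\le1/3$, then $R_N(h)\le c_1N^{-\alpha(\theta)}$ for an absolute constant $c_1$.*

**Proof:** We use estimators $\frac1N\sum_ig(\mathcal C_i')$. Their mean squared error is at most
$$\sup_{\mathcal C}|E\,g(\mathcal C')-h(\mathcal C)|^2+\frac{\sup|g|^2}{N}.\tag{4}$$
If $\theta>1/2$, then $1/\sigma\in\Lambda_k$. So $g(\mathcal C')=F_{\mathcal C'}(1/\sigma)$ is bounded, and it is unbiased by (1).

Let $\theta\le1/2$. The map $z\mapsto z^{-1/k}$ takes the half-plane $\operatorname{Re}z>1/2$ onto $\Lambda_k$. Put $\Phi_{\mathcal C}(z)=F_{\mathcal C}(z^{-1/k})$. Fix $a\in(1/2,1)$ and $\beta\in(0,1)$, and let
$$\Omega=\{z:\operatorname{Re}z\ge a,\ |\arg z|\le\beta\pi/2\}.$$
All $\Phi_{\mathcal C}$ are bounded by one constant $M$ on the compact segment $\Omega\cap\{\operatorname{Re}z=a\}$. For $t\ge1$, identity (1) with ratio $t^{-1/k}$ expresses $\Phi_{\mathcal C}(tz)$ as an average of values $\Phi_{\mathcal C[X]}(z)$. So the bound $M$ holds throughout $\Omega$.

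Set $u_0=(1-a)^{1/\beta}$ and $\gamma=(a(1-\theta)/\theta)^{1/\beta}>u_0$. If $\operatorname{Re}u\ge0$, then $a+u^\beta\in\Omega$. If $\operatorname{Re}u=\gamma$, concavity of $\log\cos$ gives $\operatorname{Re}(u^\beta)\ge\gamma^\beta$, so also $\theta(a+u^\beta)\in\Omega$. For $\lambda\ge0$, define the Carleman-type integral
$$g(\mathcal C')=\operatorname{Re}\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}\Phi_{\mathcal C'}\big(\theta(a+u^\beta)\big)\,\frac{(1+u_0)\,e^{\lambda(u-u_0)}}{(1+u)(u-u_0)}\,du .$$
It converges absolutely, and $|g|=O(Me^{\lambda(\gamma-u_0)})$.

By (1), taking expectations replaces the first factor of the integrand by $\Phi_{\mathcal C}(a+u^\beta)$. The new integrand is $O(|u|^{-2})$ at infinity in the strip $0\le\operatorname{Re}u\le\gamma$, so we may move the contour to $\operatorname{Re}u=0$. The only pole is $u_0$, with residue $\Phi_{\mathcal C}(1)=h(\mathcal C)$. Hence
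$$E\,g(\mathcal C')=h(\mathcal C)+O(Me^{-\lambda u_0}).$$
With $e^{2\lambda\gamma}=N$, the bound (4) is $O(N^{-u_0/\gamma})$. The exponent $u_0/\gamma$ tends to $\theta/(1-\theta)$ as $a\downarrow1/2$ and $\beta\uparrow1$.

For the last claim, take $a=1/2$, $\beta=1$ and $M=2$ directly. Then $u_0=1/2$ and $\gamma\ge1$, so the implied constants are absolute. ■

### 4.2 Lower Bounds

Let $K$ have an unknown distribution on $\{0,\dots,D\}$. Let $r_N(\theta)$ be the supremum over $D$ of the minimax error for estimating $\Pr(K=0)$ from $N$ independent copies of $\mathrm{Bin}(K,\theta)$. Taking $D=1$ gives $r_N(\theta)=\Omega(1/N)$. We use the following published bound.

**Fact** ([11, Theorem 1]) *There is an absolute constant $c_0>0$ such that, for $\theta<1/2$ and $\delta<1/e$,*
$$r_N(\theta)\le\delta^2\quad\text{implies}\quad N\ge c_0\big(e\delta\log(1/\delta)\big)^{-2(1-\theta)/\theta}.\tag{5}$$

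The statement in [11] concerns the probability of the all-zero string when each bit is erased with probability $1-\theta$. It implies (5) because a string of weight $K$ shows $\mathrm{Bin}(K,\theta)$ ones. In particular, $r_N(\theta)\ge N^{-\alpha(\theta)-o(1)}$ for every $\theta$.

**Lemma 3** *Let $\mu$ and $\mu'$ be distributions on a finite set, with the support of $\mu'$ contained in that of $\mu$. Take $n$ independent draws from $\mu$, and replace a uniformly chosen one by a draw from $\mu'$. This changes their joint distribution by $O(n^{-1/2})$ in total variation.*

**Proof:** Under $\mu^n$, the likelihood ratio is an average of $n$ independent, identically distributed variables with mean $1$ and finite variance. Apply the Cauchy–Schwarz inequality. ■

We hide the count $K$ in a cascade made of a fixed base and $m$ *slots*. Each slot is declared idle or active and is then filled with nodes, possibly at random.

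**Lemma 4** *Suppose that for every $m$ there is such a construction within the class, satisfying the following conditions.*

1. *The cascade has $f=1$ exactly when some slot is active.*
2. *The sample is determined by the sampled part of the base and by one outcome per slot, taken from a fixed finite set. Given the declarations, these are all independent.*
3. *An idle outcome has distribution $\mu$ and an active outcome has distribution $\theta\rho+(1-\theta)\mu'$, where the support of $\mu'$ lies in that of $\mu$. These distributions do not depend on $m$.*

*Then $R_N(f)\ge r_N(\theta)$.*

**Proof:** Fix $D$ and $N$. Given $K\le D$, activate $K$ uniformly chosen slots. The number $J$ of slots that draw from $\rho$ is $\mathrm{Bin}(K,\theta)$, and their positions are uniform.

Replace the remaining $K-J$ active outcomes by draws from $\mu$, one at a time. Given the positions of the other active slots, the slot being replaced is uniform among at least $m-D$ slots that otherwise draw from $\mu$. By Lemma 3, the total change in distribution is $O(D(m-D)^{-1/2})$.

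After these replacements, the sample can be generated from $J$ alone. An estimator for $f$, which we may take to have values in $[0,1]$, therefore gives an estimator for $\Pr(K\ge1)$. Its error is larger by at most $O(ND(m-D)^{-1/2})$. Let $m\to\infty$ and take the supremum over $D$. ■

We also use a two-point bound. If two distributions have $\pi_0(f=1)=0$ and $\pi_1(f=1)=1$, and their single samples are within $\varepsilon$ in total variation, then
$$R_N(f)\ge(1-N\varepsilon)/4 .\tag{6}$$
This follows from $t^2+(1-t)^2\ge1/2$.

**Proof of Theorem 1:** (a) Suppose $\kappa=\kappa(f)\ge1$. The upper bound follows from Theorem 4 and Lemma 2.

For the lower bound, use the petals of a $(\kappa,m)$-bouquet as slots. An active slot holds its whole petal, and an idle slot holds a uniformly random proper subset. The resulting cascade is in the class because the class is closed. The outcome of a slot is its sampled subset. An active slot shows its whole petal with probability $\sigma^\kappa$. Otherwise it shows a proper subset, which an idle slot can also show. Lemma 4 applies with $\theta=\sigma^\kappa$.

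If $\kappa=0$, Corollary 1 in the Appendix shows that $f(\mathcal C[X])$ depends on a bounded number of nodes of $\mathcal C$. The unbiased estimator $F_{\mathcal C'}(1/\sigma)$ is then bounded, so $R_N=O(1/N)$. Mixing one cascade that has the property with one that does not gives $R_N=\Omega(1/N)$, even with complete data.

(b) Take a witness with $n$ nodes. Let $\pi_1$ be concentrated on it, and let $\pi_0$ delete one uniformly chosen node from it. Apply Lemma 3 to the indicators of the sampled nodes. Then (6) holds with $\varepsilon=O(n^{-1/2})$, and we let $n\to\infty$. ■

## 5 Influence Cascades

We now prove Theorem 2. Let $\mathcal T$ be the closed class of induced subforests of trees with a marked root. For each upper bound, we choose a property $h$ on $\mathcal T$ that equals $1-f$ on complete trees, and apply Lemma 2 to $h$. The lower bounds use complete trees only. A *leg* is a directed path attached below a node.

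**X1: Number of nodes and edges.** Let $h$ indicate that there are fewer than $n$ nodes. A forest with $v$ nodes has the curve $\sum_{i<n}\binom viq^i(1-q)^{v-i}$. For $q\in\Lambda_1$, put $x=1-|1-q|$. Each term has modulus at most $(2/x)^n$ times its value at $x$. So the curve is bounded by $(2/x)^n$, and Lemma 2 applies with $k=1$.

For the lower bound, the base is any tree with $n-1$ nodes. An idle slot is empty, and an active slot is one leaf below the root. Lemma 4 applies with $\theta=\sigma$. ■

**X2: Participation.** The case $j=1$ is X1 with $n=2$, so let $j\ge2$. Let $h$ indicate that the forest contains the root, is connected, and has fewer than $j$ non-leaves.

Split the curve according to the set $I$ of non-leaves of the random subforest. For a forest with $v$ nodes that contains the root, $I=\emptyset$ contributes $q(1-q)^{v-1}$. Any other $I$ is a connected set containing the root, and it contributes
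$$q^{|I|}(1-q)^{e(I)}\prod_u\big(1-(1-q)^{c_u}\big).$$
Here $e(I)$ counts the nodes that are neither in $I$ nor children of nodes in $I$. The product is over the $u\in I$ with no child in $I$, and $c_u$ is the number of children of $u$.

With $x=1-|1-q|$, the geometric series gives
$$|1-(1-q)^c|\le\frac{|q|}{x}\big(1-(1-x)^c\big).$$
So each contribution has modulus at most $(2/x)^{2j}$ times its value at $x$. The curve is bounded by $(2/x)^{2j}$, and Lemma 2 applies with $k=1$.

For the lower bound, the base is a path with $j$ nodes starting at the root. An idle slot is a one-node leg at the root, and an active slot is a two-node leg there. The two look alike unless the second node is sampled. Lemma 4 applies with $\theta=\sigma$. ■

**X3: Depth.** Let $\theta=\sigma^{d-1}$. A tree has depth at least $d$ exactly when some directed path with $d-1$ nodes avoids the root and its children. Let $h$ indicate that the forest contains the root and has no such path.

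Every curve of $h$ is either $0$ or $qZ_H(q)$, where $H$ is a family of $(d-1)$-sets. By Theorem 3, it is bounded by $2$ on $\Lambda_{d-1}$. Lemma 2 applies with $k=d-1$.

For the lower bound, the base is the root. An idle slot consists of two legs with $d-1$ nodes each. An active slot is one leg with $d$ nodes. The outcome of a slot is the multiset of its sampled fragments, with a flag on each fragment that contains a child of the root.

With probability $\theta$, positions $2,\dots,d$ of an active leg are all sampled. Otherwise some position $i\ge2$ is missing. The pattern above $i$ fits at the top of the first idle leg. The pattern below $i$ has at most $d-2$ positions, so it fits on the second idle leg below a missing top node. Thus an idle slot can give the same outcome, and Lemma 4 applies.

For $\theta\le1/3$, the last claim of Lemma 2 shows that $N\ge(10^4c_1)^{(1-\theta)/\theta}$ suffices for $R_N\le10^{-4}$. By (5) with $\delta=0.01$, we need $N\ge c_0\,7^{2(1-\theta)/\theta}$. Both bounds are $\exp(\Theta(1/\theta))$. ■

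**X4: Width.** Start with a path of depth $2w^2L$ from the root, called the spine. For $i=1,\dots,w-1$, attach a leg with $L$ nodes at the spine node of depth $iL$. The legs occupy disjoint levels, so this tree has width $2$.

Now, for each $i$ in turn, move $t=(w-1-i)L$ nodes from the end of the spine to the end of leg $i$. All legs then reach depth $wL$, and the spine still reaches depth $(w+1)L$. The new tree has width $w$.

Consider one move. Pair the $L$ nodes of the leg, in order, with the $L$ spine nodes that precede the last $t$. If both nodes of some pair are missing, take the first such pair and exchange the paths below its two nodes, together with their sampling indicators. This carries out the move and leaves the sample unchanged up to isomorphism. It is also a probability-preserving bijection between the sampling patterns of the two trees that have such a pair.

So each move changes the distribution of the sample by at most $(1-(1-\sigma)^2)^L$ in total variation. Let $L\to\infty$ and apply (6). ■

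## 6 Discussion and Conclusion

We studied how accurately the prevalence of a cascade property can be recovered from independent node samples with a known ratio and no model. The contributions are:

- the minimax exponent of every nonconstant monotone property on a closed class;
- the exponents for size, participation and depth thresholds on trees with a marked root, and the impossibility of estimating width thresholds of three or more;
- the mixture identity of Theorem 3, which holds for all set families of bounded rank.

These are worst-case results, and the lower bounds use large cascades. They do not conflict with the experiments of [15]. They show that guarantees for deep cascades at low sample ratios need assumptions on shape or size, since otherwise the number of cascades required is doubly exponential in the depth. For width, no method can succeed on all trees.

Several questions remain. We have not classified all properties of trees with one root, or nonmonotone properties on closed classes. The factors $N^{o(1)}$ are not determined, and the general upper bound has large constants from Ramsey's theorem. We also make no claim that the general estimator can be computed efficiently.

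## A Appendix

### A.1 Disjoint Witnesses of a Tame Function

Yolov [17] showed, in the language of clutter minors, that $(s,1,m)$-tame functions have polynomially many maximal negative sets. We need a different consequence of tameness, valid for every $k$.

**Lemma 5** *For all $s,m,a\ge1$ and $k\ge0$ there is $n_0\ge2$ with the following property. If an $(s,k,m)$-tame function has $n_0$ disjoint witnesses, then there are families $\mathcal M_1,\dots,\mathcal M_r$, with $r\ge1$, such that:*

1. *each $\mathcal M_i$ consists of $a$ disjoint nonempty sets of size at most $k$, each contained in one of the given witnesses;*
2. *whenever $P_i\in\mathcal M_i$ for all $i$, the set $P_1\cup\dots\cup P_r$ is positive and has at most $s$ elements.*

**Proof:** Keep the given witnesses of the most common size $\ell$. List them, and identify each with $\{1,\dots,\ell\}$. A *word* is a nonempty sequence $(Q_1,\dots,Q_r)$ of nonempty subsets of $\{1,\dots,\ell\}$ with $\sum_i|Q_i|\le s$. Placing its letters in $r$ distinct witnesses, in increasing order, gives a subset of $V$.

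There are finitely many words. If $n_0$ is large, Ramsey's theorem [13] gives $sa+s+m$ witnesses on which the value of a placed word does not depend on the placement. We use only these.

The one-letter word $(\{1,\dots,\ell\})$ is positive. Choose a positive word of least *weight* $\sum_i(s+1)^{|Q_i|}$. Suppose some $|Q_j|>k$. Place, in order, the letters before $Q_j$, then $m$ copies of $Q_j$, then the letters after $Q_j$. Let $B$ be the union of the letters other than these copies, and let $X$ be a subset of the union of the copies.

If $X$ contains a whole copy, then $B\cup X$ is positive. Suppose $B\cup X$ is positive although $X$ contains no whole copy. A witness inside it spells a positive word. Its letters are subsets of the $Q_i$ with $i\ne j$, at most one for each $i$, together with at most $s$ proper subsets of $Q_j$. Since $s(s+1)^{|Q_j|-1}<(s+1)^{|Q_j|}$, this word has smaller weight, which is impossible.

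The copies therefore form a $(|Q_j|,m)$-bouquet with base $B$. This yields a $(k+1,m)$-bouquet, contrary to tameness. So all letters have size at most $k$. Let $\mathcal M_i$ consist of the copies of $Q_i$ in the $i$-th block of $a$ consecutive witnesses. ■

**Corollary 1** *An $(s,0,m)$-tame function depends on a number of elements bounded in terms of $s$ and $m$.*

**Proof:** We induct on $s$. Constant functions, which include the case $s=0$, depend on no elements. For $k=0$ the conclusion of Lemma 5 is impossible, so there are fewer than $n_0$ disjoint witnesses. For a nonconstant function, the union $U$ of a maximal disjoint family of witnesses meets every witness, and $|U|\le sn_0$. Each of the $2^{|U|}$ ways of fixing $X\cap U$ leaves an $(s-1,0,m)$-tame function. ■

### A.2 Proof of Lemma 1

The sunflower steps below, and the way they are counted, adapt the sparsification lemma of Impagliazzo, Paturi and Zane [7]. A version of that lemma with disjoint pieces appears in [3]. We add a step based on Lemma 5, and we measure the cost against $\nu(\mathcal Z)$ in place of $|V|$.

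We may assume that a negative set exists, so that witnesses are nonempty. We induct on $s$, for all $L$ at once. If $s\le k$, use one cell, with $S=\emptyset$ and $\mathcal Z$ the family of witnesses.

Let $s>k$. Starting from $b_0=0$ and $\Delta_1=1$, define for $i=1,\dots,k$
$$b_i=b_{i-1}+(\Delta_i+1)(i+b_{i-1}),\qquad a_{i+1}=2Lsk\,b_i,\qquad\Delta_{i+1}=i!\,a_{i+1}^{\,i}.$$
Let $n_0$ be given by Lemma 5 with $a=a_{k+1}$.

**The procedure.** We examine an unknown negative set $X$ by asking questions "is $P\subseteq X$?" with $|P|\le k$. We maintain a family $\mathcal A$, initially empty, of some of the sets that were answered no. To *record* a set is to add it to $\mathcal A$ and remove its proper supersets. A witness is *live* if it contains no member of $\mathcal A$.

We repeatedly perform the lowest-numbered available step, making all choices by a fixed rule.

- *Step $j$, for $2\le j\le k$,* is available if some element lies in more than $\Delta_j$ members of $\mathcal A$ of size $j$. Apply the sunflower lemma [5] to these members with that element removed. It gives $a_j$ members whose pairwise intersections all equal one nonempty set $K$. Ask about $K$. If the answer is no, record $K$. If it is yes, ask about the $a_j$ members with $K$ removed. All these answers are no, and we record these sets.
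- *Step $k+1$* is available if there are $n_0$ disjoint live witnesses. Take the families of Lemma 5. Ask about the members of $\mathcal M_1$ until one is answered yes, then pass to $\mathcal M_2$, and so on. Since $X$ is negative, some $\mathcal M_i$ is answered no throughout. Record its members and end the step.

The sets recorded in step $j$ are nonempty, pairwise disjoint, and of size less than $j$. Each is a proper subset of a member of $\mathcal A$ or a subset of a live witness. By induction, $\mathcal A$ remains an antichain, and no newly recorded set contains a current member. A set once recorded always contains a current member, so no set is recorded twice. Hence the procedure stops.

**Counting the yes answers.** Let $S$ be the union of the sets answered yes. Let $\mathcal Z$ be the family of all sets answered no, and let $\nu=\nu(\mathcal Z)$. We claim that
$$|S|\le\nu/(2L).\tag{7}$$

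At all times, each element lies in at most $\Delta_i+1$ members of $\mathcal A$ of size $i$. This is trivial for $i=1$. For $i\ge2$, such members are recorded only when step $i$ is unavailable, and those recorded in one step are disjoint.

Let $t_i$ be the number of sets of size at most $i$ that are ever recorded, so $t_0=0$. A recorded set of size $i$ either survives to the end or is removed by a smaller recorded set. A maximal disjoint family of survivors of size $i$ covers at most $i\nu$ elements and meets all of them. So at most $(\Delta_i+1)i\nu$ survive. Each smaller recorded set removes at most $\Delta_i+1$ sets of size $i$. Therefore
$$t_i\le t_{i-1}+(\Delta_i+1)(i\nu+t_{i-1}),$$
which gives $t_i\le b_i\nu$.

A step $j$ that receives any yes answer records $a_j$ sets of size less than $j$. So for each $j$ there are at most $b_{j-1}\nu/a_j=\nu/(2Lsk)$ such steps. There are $k$ values of $j$, and each step adds at most $s$ elements to $S$. This proves (7).

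**Reducing the witness size.** The procedure is deterministic, so its runs partition the negative sets. The negative sets that produce a given run are exactly those in its cell $[S,\mathcal Z]$.

Fix a run. At its end step $k+1$ is unavailable, so some set $U$ with $|U|\le sn_0$ meets every live witness. Split further according to $Y=X\cap U$. For $X'\subseteq V\setminus U$, let $f'(X')=1$ if $Y\cup X'$ is positive or contains a member of $\mathcal Z$, and let $f'(X')=0$ otherwise.

We check that $f'$ is $(s-1,k,m)$-tame. If $f'(X')=1$, then $Y\cup X'$ contains a member of $\mathcal Z$ or a live witness. Either has at most $s-1$ elements outside $U$, which bounds the witnesses of $f'$.

Suppose $f'$ had a $(k+1,m)$-bouquet $B,A_1,\dots,A_m$. No member of $\mathcal Z$ can lie inside $Y\cup B\cup\bigcup_iA_i$, because it would make $f'$ equal to $1$ with at most $k$ elements of the petals. So the same petals, with base $Y\cup B$, would form a bouquet of the original function. This is a contradiction.

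By induction, with $2L$ in place of $L$, the negative sets of $f'$ split into cells $[S',\mathcal Z']$ with $|S'|\le\nu(\mathcal Z')/(2L)+c'$. For each of them, put
$$S^*=S\cup Y\cup S',\qquad\mathcal Z^*=\mathcal Z\cup\mathcal Z'\cup\{\{u\}:u\in U\setminus Y\}.$$
Over all runs, all $Y$ and all cells of $f'$, the nonempty collections $[S^*,\mathcal Z^*]$ partition the original negative sets. By (7),
$$|S^*|\le\frac{\nu(\mathcal Z)}{2L}+sn_0+\frac{\nu(\mathcal Z')}{2L}+c'\le\frac{\nu(\mathcal Z^*)}{L}+sn_0+c' .$$
The constant $sn_0+c'$ depends only on $s,k,m$ and $L$. ■
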